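# Multiple stochastic integrals and canonical von Mises statistics of ψ-mixing observations: comparison with independence without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider random elements, not necessarily stationary, whose $\psi$-mixing coefficients satisfy $\psi(1)<\infty$ and $\psi(m)<1$ for one value of $m$. The first part shows that every Wick-ordered multiple integral with respect to their empirical noise is dominated, for all even convex functions, by a constant multiple of the same integral for independent observations. The kernels may depend on the indices and take values in any Banach space. The constant depends only on the order of the integral, $m$, $\psi(1)$ and $\psi(m)$. No rate of mixing is assumed, and the threshold $1$ is sharp.

Under the same assumption, the second part obtains the Giné–Latała–Zinn inequality and, for identically distributed observations, moment and exponential bounds for canonical von Mises statistics of every order.

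## 1. Stochastic integrals for the empirical noise of a dependent sequence.

### *1.1. Introduction and statement of the main result.*

Let $X_1,\dots,X_n$ be random elements of a measurable space $\mathfrak X$, with laws $P_1,\dots,P_n$. The random signed measures $\xi_i:=\delta_{X_i}-P_i$ form the *empirical noise* of the sequence. For independent observations, its multiple integrals are canonical $U$-statistics, for which sharp inequalities are known. For dependent observations the noise is not orthogonal. We ask how much of the independent theory survives.

Put $\mathcal F_j^k:=\sigma(X_j,\dots,X_k)$. Let $\psi(m)$ be the supremum of $|\mathbf P(A\cap B)/(\mathbf P(A)\mathbf P(B))-1|$ over all $k$ and all non-null $A\in\mathcal F_1^k$, $B\in\mathcal F_{k+m}^n$.

**Main Assumption.** There are $m\ge1$ and $0<a\le1\le b<\infty$ such that, for all $k$ and $A\in\mathcal F_1^k$,

$$
\begin{aligned}
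\mathbf P(A\cap B)&\le b\,\mathbf P(A)\mathbf P(B), && B\in\mathcal F_{k+1}^n,\\
\mathbf P(A\cap B)&\ge a\,\mathbf P(A)\mathbf P(B), && B\in\mathcal F_{k+m}^n .
\end{aligned}\tag{1}
$$

**Typical Examples.**

(i) Condition (1) holds if $\psi(1)<\infty$ and $\psi(m)<1$. So it holds, uniformly in $n$, for every $\psi$-mixing sequence with $\psi(1)<\infty$, however slowly $\psi$ tends to zero.

(ii) It holds for a Markov chain, homogeneous or not, whose one-step transition densities with respect to the marginal laws are at most $b$ and whose $m$-step densities are at least $a$.

The closest earlier results fall into four groups.

**I.** *Canonical statistics under $\psi$-mixing with a polynomial rate:* Sen [18]; Borisov and Bystrov [6]. The latter paper is our starting point. Its main estimate is a second moment bound for statistics of order $d$ of a stationary sequence with $\sum_k k^{2d-2}\psi(k)<\infty$.

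**II.** *Sums and empirical processes:* Ibragimov [15] and Shao [19], under logarithmic rates of $\rho$-mixing; Samson [17], under a summability condition.

**III.** *Exponential inequalities for canonical statistics:* Borisov and Volodko [7], for kernels with absolutely convergent orthogonal expansions; Duchemin, De Castro and Lacour [11], for index-dependent kernels of order two and uniformly ergodic Markov chains, with extra logarithmic factors.

**IV.** *Polynomials in spins under Dobrushin-type conditions:* Götze, Sambale and Sinulis [13]; Adamczak, Kotowski, Polaczyk and Strzelecki [2].

All of these impose a quantitative decay or summability of the dependence. Condition (1) imposes neither.

For a set $I$ of indices write $\xi_I:=\bigotimes_{i\in I}\xi_i$. The *Wick products* (cf. [3]) are defined recursively by ${:}\xi_\emptyset{:}=1$ and

$$
\xi_I=\sum_{J\subseteq I}{:}\xi_J{:}\otimes\mathbf E\,\xi_{I\setminus J}.\tag{2}
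$$

Let $\mathbb B$ be a real Banach space, and let $\mathbf i=(i_1,\dots,i_d)$ run over tuples of distinct indices. Consider kernels $f_{\mathbf i}:\mathfrak X^d\to\mathbb B$ that are Bochner integrable with respect to $P_{i_1}\otimes\dots\otimes P_{i_d}$. Assume they are *canonical*: the integral in any one variable vanishes. The multiple integral of $f=(f_{\mathbf i})$ is

$$
W_d(f):=\sum_{\mathbf i}\int f_{\mathbf i}\;d\,{:}\xi_{\mathbf i}{:}\,.
$$

By (1), the law of any $k$ observations is at most $b^{k-1}$ times the product of its marginals. Hence $W_d(f)$ is well defined and depends continuously on $f$ in $L_1$. For example,

$$
W_1(f)=\sum_if_i(X_i),\qquad W_2(f)=\sum_{i\ne j}\big(f_{ij}(X_i,X_j)-\mathbf Ef_{ij}(X_i,X_j)\big).
$$

Let $X^*,X^{*1},\dots,X^{*d}$ be independent vectors with law $P_1\otimes\dots\otimes P_n$. The independent counterpart of $W_d(f)$ and its decoupled version are

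$$
W_d^*(f):=\sum_{\mathbf i}f_{\mathbf i}(X^*_{i_1},\dots,X^*_{i_d}),\qquad
W_d^{\rm dec}(f):=\sum_{\mathbf i}f_{\mathbf i}(X^{*1}_{i_1},\dots,X^{*d}_{i_d}).
$$

Write $U\preceq U'$ if $\mathbf E\Phi(U)\le\mathbf E\Phi(U')$ for every continuous even convex $\Phi:\mathbb B\to[0,\infty)$.

**Theorem 1.** *Under (1) there is a constant $C$, depending only on $d,m,a,b$, such that for all $n$, $\mathbb B$ and canonical $f$,*

$$
W_d(f)\preceq C\,W_d^*(f)\qquad\text{and}\qquad W_d(f)\preceq C\,W_d^{\rm dec}(f).\tag{3}
$$

*For $d=1$ it suffices that both inequalities in (1) hold for $B\in\mathcal F_{k+m}^n$. So the case $d=1$ holds for every $\psi$-mixing sequence.*

**Remark 1.** Every upper bound on moments or exponential moments for independent observations, such as those of [1, 12], passes to $W_d(f)$. For real kernels, (3) gives $\mathbf EW_d(f)^2\le C\sum_{\mathbf i}\|f_{\mathbf i}\|_2^2$. This substitutes for the Itô isometry: for an infinite sequence, $W_d$ extends to all square summable kernels. To our knowledge, this inequality is new even for $d=1$.

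**Remark 2.** By (2), an ordinary canonical $U$-statistic is a finite sum of Wick integrals:

$$
\sum_{\mathbf i}f_{\mathbf i}(X_{\mathbf i})=\sum_{K\subseteq\{1,\dots,d\}}W_{|K|}(f^K),\qquad
f^K_{\mathbf j}(x):=\sum_{\mathbf i:\ \mathbf i_K=\mathbf j}\mathbf Ef_{\mathbf i}(x,X_{\mathbf i_{K^c}}).\tag{4}
$$

Here $x$ occupies the positions in $K$, and the term $K=\emptyset$ is the mean. For $d=3$, Wick ordering in (3) cannot be replaced by subtraction of the mean, even for a two-state Markov chain [2, Example 2.6].

**Remark 3.** Neither half of (1) can be omitted. If all $X_i$ equal one symmetric random sign, then $\psi\equiv1$ and $\operatorname{Var}\sum X_i=n^2$. So $\psi(m)<1$ cannot be relaxed to $\psi(m)\le1$.

Condition (1), and hence (3), survives merging consecutive observations into groups. In that form, (3) implies the first half of (1). Indeed, merge the past and the future into two observations, and take $f=(1_A-\mathbf P(A))(1_B-\mathbf P(B))$ and $\Phi=|\cdot|$. If $\mathbf P(A),\mathbf P(B)\le1/4$, then $f-\mathbf Ef\ge5/16$ on $A\cap B$, so $\mathbf P(A\cap B)\le13C\,\mathbf P(A)\mathbf P(B)$. Otherwise $\mathbf P(A\cap B)\le4\mathbf P(A)\mathbf P(B)$.

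The comparison cannot be reversed under (1). For independent fair bits $Y_i$, the sequence $X_i=(Y_i,Y_{i+1})$ satisfies (1), but the sums $\sum(Y_{i+1}-Y_i)$ are bounded.

The main new step is Proposition 1 below: the two bounds in (1) force an averaged logarithmic rate of mixing by themselves. It yields a variance bound that is stable under tilting and conditioning. Section 1.3 turns this bound into (3).

### *1.2. Multiscale analysis of the covariance.*

Let $\kappa\ge2$. A sequence $Z=(Z_1,\dots,Z_n)$ with finitely many values and law $Q$ is called *$\kappa$-regular* if, for every $k$,

$$
\kappa^{-1}\,Q_{\le k}\otimes Q_{>k}\le Q\le\kappa\,Q_{\le k}\otimes Q_{>k}.
$$

Subscripts denote marginals. We write $A<B$ if every element of $A$ precedes every element of $B$.

**Lemma 1.** *Let $Z$ be $\kappa$-regular.*

(a) *Subsequences and coordinatewise functions of $Z$ are $\kappa$-regular. If $Z'$ is an independent copy, the sequence of pairs $(Z_i,Z_i')$ is $\kappa^2$-regular.*

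(b) *Every probability law of the form $\prod_iw_i(z_i)\,Q(z)$, with $w_i\ge0$, is $\kappa^4$-regular.*

(c) *The conditional law of $Z_i$, given any set of other coordinates, is at most $\kappa^3Q_i$.*

(d) *Let $M=2^s$, $\eta:=(1-1/(2\kappa))^{s/2}$ and $B_1<\dots<B_M$. For centered functions $\zeta_j$ of $Z_{B_j}$ and $h$ of $Z$,*

$$
\Big\|\frac1M\sum_j\zeta_j\Big\|_2^2\le\frac{\eta^2}M\sum_j\|\zeta_j\|_2^2,\qquad
\frac1M\sum_j\|\mathbf E(h\mid Z_{B_j})\|_2^2\le\eta^2\|h\|_2^2.\tag{5}
$$

*Proof.* Part (a) is immediate.

In (b), for a given $k$ the new law is proportional to $q\,(\alpha\otimes\beta)$, where $\alpha,\beta$ are probability measures and $\kappa^{-1}\le q\le\kappa$. Its density with respect to the product of its marginals is $q\iint q\,d\alpha\,d\beta\,/\,(\int q\,d\alpha\int q\,d\beta)$, which lies in $[\kappa^{-4},\kappa^4]$.

Part (c) follows from $Q\le\kappa^2Q_{<i}\otimes Q_i\otimes Q_{>i}\le\kappa^3Q_i\otimes Q_{\ne i}$.

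For (d), subtract $\kappa^{-1}Q_{\le k}\otimes Q_{>k}$ from $Q$. This shows that correlations between past and future are at most $1-1/\kappa$. Bisecting $s$ times gives $\|\sum\zeta_j\|_2^2\le(2-1/\kappa)^s\sum\|\zeta_j\|_2^2$, the first inequality. For the second, take $\zeta_j=\mathbf E(h\mid Z_{B_j})$ and use $\sum\|\zeta_j\|_2^2=\mathbf E\,h\sum\zeta_j$. □

#### *1.2.1. A rate of mixing that need not be assumed.*

Attach to $Z_1,\dots,Z_n$ arbitrary points $t_1<\dots<t_n$ of $[0,1]$. For $A\subset\mathbb R$ let $Z_A:=(Z_i:t_i\in A)$, with law $Q_A$. For $A<D$ put

$$
q_{A,D}:=\frac{dQ_{A\cup D}}{d(Q_A\otimes Q_D)},\qquad \chi(A,D):=\|q_{A,D}-1\|_{L_2(Q_A\otimes Q_D)}.
$$

The coefficient $\chi$ is at most $\kappa$ and increases with $A$ and $D$. It bounds the correlation between any function of $Z_A$ and any function of $Z_D$. For a dyadic interval $G=[z,z+h]\subseteq[0,1]$ put

$$
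\chi(G):=\chi\big([z-3h,\,z+h/4],\ [z+3h/4,\,z+4h]\big).
$$

**Proposition 1.** *For every $\kappa$-regular sequence and every choice of the points $t_i$,*

$$
\sum_G|G|\,\chi(G)\le C(\kappa).
$$

The proof builds weights that favor the cuts at which the likelihood ratio is large, or small. Each scale contributes a gain proportional to $\chi$, rather than $\chi^2$, while the total gain is bounded. Riesz products are used in a similar spirit in Bourgain's work on radial variation [8].

*Proof.* Let $\mathbf E^t$ denote expectation under $Q_{(-\infty,t]}\otimes Q_{(t,\infty)}$. This measure lies between $Q/\kappa$ and $\kappa Q$.

A *weighting* on an interval $J$ is a finite family $H=(H_t)$ of nonnegative functions of $Z_J$, indexed by points $t\in J$, whose sum $\bar H$ satisfies $\mathbf E\bar H=1$ and $\|\bar H\|_2\le4\kappa$. Its *value* is

$$
v(H):=\sum_t\mathbf E^tH_t\in[1/\kappa,\kappa].
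$$

Let $\omega(J)$ be the supremum minus the infimum of these values. Then $0\le\omega(J)\le\kappa$, and $\omega(J)=0$ if $J$ contains at most one point $t_i$.

**Step I.** Let $A<B<D$ be subintervals of $J$. Divide $B$ into intervals $B_1<\dots<B_M$, with $M=2^s$ so large that $4\kappa\eta\le1$. Put $e:=\chi(A,B\cup D)+\chi(A\cup B,D)$. We claim that

$$
\chi(A,D)\le C_1\Big(\omega(J)-\frac1M\sum_j\omega(B_j)\Big)+C_1\eta e.\tag{6}
$$

The constant $C_1$, and those implied by $O(\cdot)$ below, depend on $\kappa$ but not on $M$.

Take weightings $H^j$ on $B_j$. Put $H:=M^{-1}\sum_jH^j$ and $\bar v:=M^{-1}\sum_jv(H^j)$. By (5), $\|\bar H-1\|_2\le4\kappa\eta\le1$.

Let $T\ge1$ be a function of $(Z_A,Z_D)$ with norm at most $2$ in $L_2(Q_A\otimes Q_D)$. Put

$$
\tau_0:=\int T\,d(Q_A\otimes Q_D)\in[1,2],\qquad\tau_1:=\mathbf ET\in[1,2\kappa].
$$

The law $Q_{A\cup B\cup D}$ has density $q_{A,B\cup D}\,q_{B,D}\le\kappa^2$ with respect to $Q_A\otimes Q_B\otimes Q_D$. Hence $\|\bar HT\|_2\le4\kappa$. Since $\mathbf E\bar HT\ge1$, the family

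$$
H':=\frac{HT}{\mathbf E\bar HT}
$$

is a weighting on $J$. We compute its value.

Consider the denominator first. Under the triple product, $(\bar H-1)T$ has mean zero and $L_2$-norm at most $8\kappa\eta$. The density above differs from $1$ in that norm by at most $\sqrt\kappa\,\chi(A,B\cup D)+\chi(B,D)$. Thus

$$
\mathbf E\bar HT=\tau_1+O(\eta e).\tag{7}
$$

For the numerator, fix $t\in B_j$. Under $\mathbf E^t$, the vectors $Z_A$ and $Z_D$ are conditionally independent given $Z_{B_j}$. Write their conditional densities with respect to $Q_A$ and $Q_D$ as $1+u_{j,t}$ and $1+u'_{j,t}$. These are the conditional densities under $Q$ given $Z_{B_j\cap(-\infty,t]}$ and $Z_{B_j\cap(t,\infty)}$, respectively. By the Cauchy–Schwarz inequality,

$$
|\mathbf E^t(T\mid Z_{B_j})-\tau_0|\le2\sqrt\kappa\,u_j^*,\qquad
u_j^*:=\max_t\|u_{j,t}\|_{L_2(Q_A)}+\max_t\|u'_{j,t}\|_{L_2(Q_D)}.
$$

Under $Q$, the process $u_{j,t}$ is a Hilbert-valued martingale in $t$, and $u'_{j,t}$ is a reversed one. Doob's inequality gives $\|u_j^*\|_2\le2\chi(A,B_j)+2\chi(B_j,D)$.

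Apply the second inequality in (5) to $h=q_{A,B}(z_A,\cdot)-1$ and integrate over $z_A$. We obtain $M^{-1}\sum_j\chi(A,B_j)^2\le\eta^2\chi(A,B)^2$, and similarly for $D$. Consequently

$$
\Big|\sum_t\mathbf E^tH_tT-\bar v\tau_0\Big|
\le\frac{2\kappa^{3/2}}M\sum_j\|\bar H^j\|_2\|u_j^*\|_2=O(\eta e).\tag{8}
$$

By (7) and (8), $v(H')=\bar v\tau_0/\tau_1+O(\eta e)$.

Let $y_\pm$ be the positive and negative parts of $q_{A,D}-1$, with norms taken in $L_2(Q_A\otimes Q_D)$. Choose $T=1+y_\pm/\|y_\pm\|$, or $T=1$ if $y_\pm=0$. Then $\tau_1-\tau_0=\pm\|y_\pm\|$. Since $\bar v/\tau_1\ge1/(2\kappa^2)$, the choices $y_-$ and $y_+$ give, respectively,

$$
v(H')\ge\bar v+\frac{\|y_-\|}{2\kappa^2}-O(\eta e),\qquad
v(H')\le\bar v-\frac{\|y_+\|}{2\kappa^2}+O(\eta e).
$$

Take the supremum over the $H^j$ in the first inequality and the infimum in the second, and subtract. As $\chi(A,D)\le\|y_+\|+\|y_-\|$, this proves (6).

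**Step II.** For $0<\ell<L$ define

$$
\chi(x;\ell,L):=\chi\big((x-L,x-\ell],\,(x+\ell,x+L]\big),
$$

$$
\Xi(\ell,L):=\int_{\mathbb R}\chi(x;\ell,L)\,dx,\qquad
\Omega(L):=\int_{\mathbb R}\omega\big((x-L,x+L]\big)\,dx.
$$

Then $\Omega(L)\le\kappa(1+2L)$, and $\Omega$ vanishes near zero.

Apply (6) to the two intervals defining $\chi(x;\ell,L)$. Take $J=(x-L,x+L]$, and divide $B=(x-\ell/2,x+\ell/2]$ into equal parts. The two terms of $e$ are at most $\chi(x\mp3\ell/4;\ell/4,2L)$. Fix $M=M(\kappa)$ so that also $2C_1\eta\le1/16$. Integration in $x$ gives

$$
\Xi(\ell,L)\le C_1\big(\Omega(L)-\Omega(\ell/(2M))\big)+\tfrac1{16}\,\Xi(\ell/4,2L).
$$

For $R\ge2$ put $\mathcal E(R):=\int_0^1\Xi(\ell,R\ell)\,d\ell/\ell$. The terms with $\Omega$ telescope:

$$
\mathcal E(R)\le C_1\int_{1/(2M)}^R\Omega(L)\frac{dL}L+\frac{\mathcal E(8R)}{16}
\le3\kappa C_1R\log(2MR)+\frac{\mathcal E(8R)}{16}.\tag{9}
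$$

We may assume $n\ge2$. Let $\delta$ be the least distance between the points $t_i$. Then $\chi(x;\ell,L)=0$ unless $x\in[0,1]$ and $2L>\delta$. Hence $\mathcal E(R)\le\kappa\log(2R/\delta)$. So the remainder vanishes when (9) is iterated, and $\mathcal E(64)\le C(\kappa)$.

**Step III.** Let $G=[z,z+h]$ be dyadic. Then $\chi(G)\le\chi(x;\ell,64\ell)$ whenever $|x-z-h/2|\le h/8$ and $h/16<\ell<h/8$. These boxes are disjoint for distinct $G$, and their measure with respect to $dx\,d\ell/\ell$ is $(h/4)\log2$. Thus $\sum_G|G|\chi(G)\le6\mathcal E(64)$. □

#### *1.2.2. The variance of a sum.*

**Proposition 2.** *If $Z$ is $\kappa$-regular, then for all real functions $g_i$,*

$$
\operatorname{Var}\sum_ig_i(Z_i)\le C(\kappa)\sum_i\operatorname{Var}g_i(Z_i).
$$

*Proof.* We choose the points $t_i$ to match the distribution of variance along the sequence. We may assume that the $g_i(Z_i)$ are centered, with variances $s_i>0$. For a function $\varphi$ on $[0,n]$ and an interval $I$, put

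$$
S(\varphi):=\sum_ig_i(Z_i)\int_{i-1}^i\varphi,\qquad
\Gamma(I):=\sup\{\mathbf ES(\varphi)^2:\ |\varphi|\le1_I\}.
$$

The function $\Gamma$ is continuous in the endpoints. It is superadditive by the parallelogram identity. In particular, $\Gamma(I)\ge\sum_is_i|I\cap[i-1,i]|^2$.

Split $[0,n]$ into two intervals with equal $\Gamma$, split each of them in the same way, and continue. Each step at least halves $\Gamma$, so the lengths tend to zero uniformly. Hence an increasing homeomorphism of $[0,n]$ onto $[0,1]$ carries these intervals to the dyadic ones. Transfer $S$ and $\Gamma$ by this map. Call the images of the intervals $[i-1,i]$ *cells*, and let $t_i$ be their midpoints.

Call a dyadic interval $\Delta$ *active* if no cell contains it. If its halves are $\Delta',\Delta''$, put

$$
\lambda_\Delta:=\log\frac{\Gamma(\Delta)}{2\Gamma(\Delta')}\ge0.
$$

Almost every $x$ lies in a maximal inactive dyadic interval $I(x)$, and

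$$
\frac{\Gamma(I(x))}{|I(x)|}=\Gamma([0,1])\exp\Big(-\sum_{\Delta\ni x,\ \Delta\text{ active}}\lambda_\Delta\Big).
$$

Integrate in $x$. Superadditivity inside each cell and Jensen's inequality give

$$
\sum_is_i\ge\Gamma([0,1])\exp\Big(-\sum_{\Delta\text{ active}}|\Delta|\lambda_\Delta\Big).\tag{10}
$$

It remains to bound the sum in the exponent.

Fix an active $\Delta$. Let $l_j$ and $r_j$ be the dyadic intervals of length $2^{-j}|\Delta'|$ immediately to the left and right of its midpoint. Put $\mathcal G(\Delta):=\{l_j,r_j:j\ge1\}$. For $|\varphi|\le1_\Delta$ write $S_I:=S(\varphi1_I)$. Then

$$
\mathbf ES_{\Delta'}S_{\Delta''}=\sum_{j\ge1}\big(\mathbf ES_{l_{j-1}\setminus l_j}S_{r_{j-1}}+\mathbf ES_{l_j}S_{r_{j-1}\setminus r_j}\big).
$$

Every factor in the $j$th term has variance at most $2^{1-j}\Gamma(\Delta')$. The first pair is separated by $l_j$ and the second by $r_j$.

For $G=[z,z+h]$, let $\rho(G)\le1$ be the supremum of the correlations between $S(\varphi')$ and $S(\varphi'')$, with $\varphi'$ supported in $[z-2h,z]$ and $\varphi''$ in $[z+h,z+3h]$. Since $\lambda_\Delta\le\sup_\varphi|\mathbf ES_{\Delta'}S_{\Delta''}|/\Gamma(\Delta')$, we get

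$$
|\Delta|\lambda_\Delta\le4\sum_{G\in\mathcal G(\Delta)}|G|\rho(G).\tag{11}
$$

Each $G$ belongs to at most two families $\mathcal G(\Delta)$, because one of its endpoints must be the midpoint of $\Delta$. Put $\hat G:=[z-2h,z+3h]$. There are three cases.

1) *No cell longer than $h/4$ meets $\hat G$.* Then $\rho(G)\le\chi(G)$, and Proposition 1 bounds the contribution of these $G$.

2) *The interval $\hat G$ contains an endpoint of a cell $\alpha$ with $|\alpha|>h/4$.* For given $\alpha$ and $h$ there are at most 12 such $G$. Their total length is therefore at most $96\sum_\alpha|\alpha|=96$.

3) *The interval $\hat G$ lies in the interior of a cell $\alpha$.* If $G\in\mathcal G(\Delta)$, the midpoint of $\Delta$ lies in $\alpha$. Being active, $\Delta$ has an endpoint of $\alpha$ in its interior. For given $\Delta$, these $G$ have total length at most $\min(|\Delta|,|\alpha|)$. For given $\alpha$, there are at most two such $\Delta$ of each length. At most two of them in all are longer than $\alpha$, since their midpoints are more than $|\alpha|/2$ apart. The total over all pairs $(\Delta,G)$ is thus at most $6\sum_\alpha|\alpha|=6$.

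Summing (11) and using (10) completes the proof. □

### *1.3. Comparison with an independent noise.*

#### *1.3.1. Random signs.*

Let $\varepsilon=(\varepsilon_i)$ be independent symmetric signs, independent of everything else.

**Lemma 2.** *Let $\sigma\in\{-1,1\}^n$ be centered and $\kappa$-regular. Then $\mathbf E\Phi(\sigma)\le\mathbf E\Phi(C(\kappa)\varepsilon)$ for every convex $\Phi:\mathbb R^n\to\mathbb R$.*

For expected suprema of linear forms, a comparison of this kind follows from a subgaussian bound and the Bednorz–Latała theorem [5]. We give a direct argument. The idea of smoothing spins into a strongly log-concave vector appears in [4].

*Proof.* Put $\Lambda(y):=\log\mathbf Ee^{\langle y,\sigma\rangle}$. Its Hessian is the covariance matrix of a tilted law. By Lemma 1(b) and Proposition 2, $\nabla^2\Lambda\le C_0\,\mathrm{Id}$ with $C_0=C_0(\kappa)$.

Given $\sigma$, draw the $Y_i\in[-1,1]$ independently, with densities proportional to $\exp(\sigma_iy-(C_0+1)y^2/2)$. These densities are bounded by some $C_2(\kappa)$, and $\mathbf E(Y\mid\sigma)=c\sigma$ with $c=c(\kappa)>0$. The normalizing constant does not depend on $\sigma_i$. So $Y$ has a density proportional to $\exp(\Lambda(y)-(C_0+1)|y|^2/2)$ on the cube.

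Caffarelli's contraction theorem [9] states that a law with a log-concave density relative to the standard Gaussian law is a $1$-Lipschitz image of that law. Thus $Y\overset d=\Theta(N)$, with $N$ standard Gaussian and $\|D\Theta\|\le1$. For Lipschitz $g,h$ we also have the covariance identity [14]

$$
\operatorname{Cov}(g(N),h(N))=\int_0^1\mathbf E\langle\nabla g(N_s),\nabla h(N)\rangle\,ds,
$$

where $N_s=sN+\sqrt{1-s^2}N'$ and $N'$ is an independent copy of $N$. Since $\mathbf EY=0$, every smooth convex $\Psi$ satisfies

$$
\mathbf E\langle Y,\nabla\Psi(Y)\rangle
=\int_0^1\mathbf E\operatorname{tr}\big[D\Theta(N_s)D\Theta(N)^{\top}\nabla^2\Psi(\Theta(N))\big]ds
\le\sum_i\mathbf E\,\partial_i^2\Psi(Y).\tag{12}
$$

Put $L:=2C_2+1$. For a smooth convex function $\phi$ on the line,

$$
\frac{\phi(L)+\phi(-L)}2-\phi(0)=\frac12\int_{-L}^L(L-|y|)\phi''(y)\,dy\ge C_2\int_{-1}^1\phi''(y)\,dy .
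$$

Let $Y^{i,y}$ denote $Y$ with its $i$th coordinate replaced by $y$. The conditional density of $Y_i$, given the other coordinates, is at most $C_2$. Therefore

$$
\mathbf E\,\partial_i^2\Psi(Y)\le\mathbf E\Psi(Y^{i,L\varepsilon_i})-\mathbf E\Psi(Y^{i,0}).\tag{13}
$$

By convexity,

$$
\Psi(Y)-\Psi(Y^{i,0})\le Y_i\,\partial_i\Psi(Y).\tag{14}
$$

We may assume that $\Phi$ is smooth. For a set $S$ of indices put $F(S):=\mathbf E\Phi(Y_S,L\varepsilon_{S^c})$. Apply (12)–(14) to $\Psi(y)=\mathbf E\Phi(y_S,L\varepsilon_{S^c})$ and sum over $i\in S$. This gives

$$
|S|\,F(S)\le\sum_{i\in S}F(S\setminus\{i\}).
$$

By induction, $F(\{1,\dots,n\})\le F(\emptyset)$. Hence $\mathbf E\Phi(c\sigma)\le\mathbf E\Phi(Y)\le\mathbf E\Phi(L\varepsilon)$. Rescaling $\Phi$ finishes the proof. □

#### *1.3.2. Multiple integrals.*

We use two consequences of Jensen's inequality, often conditionally. First, $\mathbf E(U\mid\mathcal G)\preceq U$. Second, if $U_j\preceq c_jU$ with $c_j>0$, then $\sum\pm U_j\preceq(\sum c_j)U$.

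*Proof of Theorem 1.* **Step I.** We reduce to regular sequences.

Replace the kernels by their conditional expectations, under the product measures, with respect to increasing finite partitions of $\mathfrak X$. Choose the partitions so that the new kernels converge to $f$ in $L_1$. They are canonical, and the discretized observations satisfy (1). Fatou's lemma on the left of (3) and Jensen's inequality on the right allow us to assume that $\mathfrak X$ is finite.

Next, independently for each $i$, put $\tilde X_i=X_i$ with probability $1/2$, and otherwise draw $\tilde X_i$ afresh from $P_i$. Then $\mathbf E(\tilde\xi_I\mid X)=2^{-|I|}\xi_I$. Induction in (2) gives

$$
\mathbf E({:}\tilde\xi_I{:}\mid X)=2^{-|I|}\,{:}\xi_I{:}\,.
$$

So it suffices to treat $\tilde X$, whose law $\tilde Q$ again satisfies (1).

Fix $k$ and let $r=\min(m-1,n-k)$. With probability $2^{-r}$, the observations $k+1,\dots,k+r$ are all drawn afresh. Hence

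$$
\tilde Q\ge2^{-r}a\;\tilde Q_{\le k}\otimes P_{k+1}\otimes\dots\otimes P_{k+r}\otimes\tilde Q_{>k+r}
\ge(2b)^{-r}a\;\tilde Q_{\le k}\otimes\tilde Q_{>k}.
$$

We may therefore assume that $X$ is $\kappa$-regular, with $\kappa=(2b)^m/a$.

**Step II.** We separate the arguments by a random partition, as is usual in decoupling [10]. For disjoint index sets $S=(S_1,\dots,S_d)$, let $W_S$ and $W_S^*$ be the sums $W_d(f)$ and $W_d^*(f)$ restricted to $\mathbf i\in S_1\times\dots\times S_d$. It suffices to prove

$$
W_S\preceq C(d,\kappa)\,W_S^*.\tag{15}
$$

Indeed, assign each index independently and uniformly to one of the $d$ sets. Then $W_d(f)$ is $d^d$ times the average of $W_S$. The variable $W_S^*$ has the law of a conditional expectation of $W_d^{\rm dec}(f)$. So (15) gives the second relation in (3).

For the first relation, symmetrize $f$ under simultaneous permutations of indices and arguments. This changes neither $W_d(f)$ nor $W_d^*(f)$. Inclusion and exclusion then give

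$$
d!\,W_S^*=\sum_{K\subseteq\{1,\dots,d\}}(-1)^{d-|K|}\,\mathbf E\Big(W_d^*(f)\ \Big|\ X_i^*,\ i\in\bigcup_{k\in K}S_k\Big),
$$

whence $W_S^*\preceq2^dW_d^*(f)$.

**Step III.** We prove (15) by induction on $d$, the case $d=0$ being trivial. We use duplicate variables, a device from the theory of correlation inequalities [16].

Let $X'$ be an independent copy of $X$, with noise $\xi'$. For $\theta_i\in\mathbb R^{\mathfrak X}$ put

$$
e(\theta):=\frac{\exp\sum_i\langle\theta_i,\xi_i\rangle}{\mathbf E\exp\sum_i\langle\theta_i,\xi_i\rangle},
$$

and define $e'(\theta)$ likewise from $\xi'$. By the Leibniz rule and (2), ${:}\xi_I{:}$ is the derivative of $e$ at zero, taken once in each $\theta_i$ with $i\in I$. The corresponding derivative of $ee'$ is

$$
\zeta_I:=\sum_{J\subseteq I}{:}\xi_J{:}\otimes{:}\xi'_{I\setminus J}{:}\,.\tag{16}
$$

Like $ee'$, it depends only on $\xi+\xi'$, that is, on the unordered pairs $\{X_i,X_i'\}$.

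Since $\mathbf Ee'=1$, we have $\partial_{\theta_i}e=\mathbf E\big((\xi_i-\xi_i')ee'\mid X\big)$. Differentiating in the remaining variables, we obtain

$$
W_S=\mathbf E\Big(\sum_{i\in S_1}\big(h_i(X_i)-h_i(X_i')\big)\ \Big|\ X\Big),\qquad
h_i(y):=\sum_{\mathbf j\in S_2\times\dots\times S_d}\int f_{i\mathbf j}(y,\cdot)\,d\zeta_{\mathbf j}.
$$

The functions $h_i$ are determined by the unordered pairs with indices in $T:=S_2\cup\dots\cup S_d$, and $\int h_i\,dP_i=0$.

Condition on all the unordered pairs, and fix an order on $\mathfrak X$. For $i\in S_1$ with $X_i\ne X_i'$, let $\sigma_i=\pm1$ record which of the two is larger. The sum above becomes $\sum\sigma_iy_i$ with fixed $y_i\in\mathbb B$. The signs are conditionally centered, because $X$ and $X'$ may be interchanged. They are conditionally $\kappa^8$-regular, by Lemma 1(a),(b). Lemma 2 and the symmetry between $X$ and $X'$ give

$$
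W_S\preceq C\sum_{i\in S_1}\varepsilon_i\big(h_i(X_i)-h_i(X_i')\big)\preceq2C\sum_{i\in S_1}\varepsilon_ih_i(X_i).\tag{17}
$$

We now replace the $X_i$, $i\in S_1$, by independent variables. Let $\nu_i$ be the conditional law of $X_i$ given $X_T$ and the earlier observations in $S_1$. By Lemma 1(c), $\nu_i\le\kappa^3P_i$. Take independent Bernoulli variables $\beta_i$ with mean $\kappa^{-3}$. Put $X_i^*=X_i$ if $\beta_i=1$, and otherwise draw $X_i^*$ from $(P_i-\kappa^{-3}\nu_i)/(1-\kappa^{-3})$.

Given $X_T$, $X'$ and all variables with earlier indices in $S_1$, the law of $X_i^*$ is $P_i$. So the $X_i^*$ are independent of each other and of $(X_T,X')$. With sums over $S_1$,

$$
\sum\varepsilon_ih_i(X_i)\preceq\kappa^3\sum\varepsilon_i\beta_ih_i(X_i^*)
\preceq\kappa^3\sum\varepsilon_ih_i(X_i^*)\preceq2\kappa^3\sum h_i(X_i^*).\tag{18}
$$

The first relation follows by averaging over $\beta$, since $\beta_ih_i(X_i^*)=\beta_ih_i(X_i)$. The second follows by averaging over the $\varepsilon_i$ with $\beta_i=0$. For the third, fix the signs: the signed sum is a difference of two conditional expectations of the unsigned one.

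Finally, expand $\sum h_i(X_i^*)$ by (16). It is a sum of $2^{d-1}$ terms. Each is a separated Wick integral of order less than $d$ in $X_T$, and also in $X'_T$. Apply the induction hypothesis first to $X_T$ and then to $X'_T$, with the other variables fixed. Each term is dominated by $CW_S^*$. Together with (17) and (18), this proves (15).

For the last assertion of the theorem, split the indices into residue classes modulo $m$. Each class satisfies (1) with $m=1$, and its part of $W_1^*(f)$ is a conditional expectation of $W_1^*(f)$. □

## 2. Inequalities for canonical von Mises statistics.

We now apply Theorem 1 to statistics that are not Wick ordered. Throughout this section, $c$ and $C$ are positive constants depending only on $d,m,a,b$.

Suppose first that all the observations have the same law $P$. Let $f:\mathfrak X^d\to\mathbb R$ have integral zero in each variable, for all values of the other variables. Put

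$$
V_n:=n^{-d/2}\sum_{1\le i_1,\dots,i_d\le n}f(X_{i_1},\dots,X_{i_d}).
$$

For a partition $\pi$ of $\{1,\dots,d\}$, let $f_\pi$ be the function obtained by identifying the variables within each block. Define

$$
\|f\|_{0,p}:=\sum_\pi\|f_\pi\|_{L_p(P^{|\pi|})}.
$$

**Theorem 2.** *If the observations are identically distributed and satisfy (1), then for all $n$ and $p\ge2$,*

$$
\|V_n\|_p\le Cp^{d/2}\|f\|_{0,p}.\tag{19}
$$

*In particular, if $|f|\le1$, then $\mathbf P(|V_n|\ge x)\le C\exp(-cx^{2/d})$ for all $x>0$.*

**Remark 4.** For $p=2$, the norm $\|f\|_{0,2}$ is equivalent to the combined norm of [6], and (19) is inequality (11) of that paper. Neither stationarity nor the condition $\sum k^{2d-2}\psi(k)<\infty$ is needed for it. The exponent $2/d$ is optimal already for independent observations.

In the next theorem, both the marginals and the kernels may depend on the indices.

**Theorem 3.** (a) *Let both inequalities in (1) hold for $B\in\mathcal F_{k+m}^n$. Let $f_i(X_i)$ be centered symmetric $r\times r$ matrices with operator norms at most $M$, and put $v:=\|\sum_i\mathbf Ef_i(X_i)^2\|$. Then, for $x>0$,*

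$$
\mathbf P\Big(\Big\|\sum_if_i(X_i)\Big\|\ge x\Big)\le2r\exp\Big(-c\min\Big\{\frac{x^2}v,\frac xM\Big\}\Big).
$$

(b) *Let (1) hold, and let the $f_{ij}$, $i\ne j$, be bounded real canonical kernels. Put $f_{ii}=0$ and define:*

- *$\gamma_1$ and $\gamma_2$, the Hilbert–Schmidt norm and the operator norm of $(f_{ij})$ acting on $\bigoplus_iL_2(P_i)$;*
- *$\gamma_3^2$, the larger of $\sup_{i,y}\sum_j\int f_{ij}(y,\cdot)^2dP_j$ and $\sup_{j,y}\sum_i\int f_{ij}(\cdot,y)^2dP_i$;*
- *$\gamma_4:=\max_{i,j}\sup|f_{ij}|$.*

*Then $U:=\sum_{i\ne j}f_{ij}(X_i,X_j)$ satisfies, for $x>0$,*

$$
\mathbf P(|U-\mathbf EU|\ge x)\le C\exp\Big(-c\min\Big\{\frac{x^2}{\gamma_1^2},\ \frac x{\gamma_2},\ \Big(\frac x{\gamma_3}\Big)^{2/3},\ \Big(\frac x{\gamma_4}\Big)^{1/2}\Big\}\Big).
$$

**Remark 5.** The parameters are those of the independent case, and no logarithmic factors appear. For index-dependent kernels of higher order, the inequalities of [1] apply through (3) to each term of (4).

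*Proof of Theorem 2.* For a canonical kernel $f$ of order $d$ and a set $J$ of indices, let $U_J(f)$ be the sum of $f(X_{\mathbf i})$ over tuples of distinct indices from $J$. We prove, by induction on $d$, that

$$
|\mathbf EU_J(f)|\le C|J|^{d/2}\|f\|_2,\qquad
\|U_J(f)-\mathbf EU_J(f)\|_p\le C(p|J|)^{d/2}\|f\|_p.\tag{20}
$$

As in Step I of the proof of Theorem 1, we may assume that $X$ is $\kappa$-regular.

**Step I.** Suppose the first bound in (20) holds for orders less than $d$. In expansion (4) we have $f_{\mathbf j}^K(x)=\mathbf EU_{J\setminus\mathbf j}(f(x,\cdot))$. For $k=|K|\ge1$ this gives

$$
\|f^K_{\mathbf j}\|_p\le C|J|^{(d-k)/2}\|f\|_p.
$$

Conditionally independent centered variables satisfy $\|\sum\zeta_i\|_p^2\le4p\sum\|\zeta_i\|_p^2$, by symmetrization and Khintchine's inequality. Applying this $k$ times gives

$$
\|W_k^{\rm dec}(g)\|_p^2\le(4p)^k\sum_{\mathbf j}\|g_{\mathbf j}\|_p^2 .
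$$

Theorem 1 now yields the second bound in (20) for order $d$.

**Step II.** We bound the mean. For $d=1$ it is zero.

Let $d=2$, and place the $N=|J|$ observations at the points $0,1/N,\dots,(N-1)/N$. Each pair of these points lies in a unique product $A\times D$, $A<D$, of half-open dyadic intervals of equal length that are not adjacent but have adjacent parents. Let $G$ be the right neighbor of $A$. Then $\chi(A,D)\le\chi(G)$, and each $G$ occurs at most twice. If $A$ and $D$ both contain points, each contains at most $5N|G|$ of them.

Under $Q_A\otimes Q_D$, the corresponding part of $U_J(f)$ has mean zero. By two applications of Proposition 2, its $L_2$-norm is at most $CN|G|\,\|f\|_2$. Its true mean is therefore at most $CN|G|\chi(G)\|f\|_2$ in absolute value. Summation by Proposition 1 gives the bound.

Let $d\ge3$, and cut $J$ into halves $J'<J''$. Making the halves independent changes the mean of $U_J(f)$ by at most $\kappa\|U_J(f)-\mathbf EU_J(f)\|_2$, which Step I controls. For independent halves, apply the first bound in (20), for lower orders, to each half in turn. The terms involving both halves then contribute at most $C|J|^{d/2}\|f\|_2$.

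Thus $\alpha(N):=\max_{|J|\le N}|\mathbf EU_J(f)|$ satisfies

$$
\alpha(2N)\le2\alpha(N)+CN^{d/2}\|f\|_2,\qquad\alpha(1)=0.
$$

Since $2^{d/2}>2$, this gives $\alpha(N)\le CN^{d/2}\|f\|_2$ and completes the proof of (20).

**Step III.** We have $V_n=n^{-d/2}\sum_\pi U_{\{1,\dots,n\}}(f_\pi)$. Let $\pi$ have $s$ singletons and $r$ larger blocks, so that $s+2r\le d$. The kernel $f_\pi$ is canonical in the singleton variables.

Take its Hoeffding decomposition in the other $r$ variables. A component retaining $k$ of them is canonical of order $s+k$, has $L_p$-norm at most $2^r\|f_\pi\|_p$, and occurs with multiplicity at most $n^{r-k}$. By (20), its contribution to $\|V_n\|_p$ is at most

$$
Cp^{d/2}\,n^{-d/2+r-k+(s+k)/2}\|f_\pi\|_p\le Cp^{d/2}\|f_\pi\|_p.
$$

This proves (19). The tail bound follows from Markov's inequality, with $p$ proportional to $x^{2/d}$. □

*Proof of Theorem 3.* (a) The function $\operatorname{tr}\cosh$ is even and convex on symmetric matrices. For independent summands and $0<\lambda\le1/M$, Tropp's bound [20] gives $\mathbf E\operatorname{tr}\cosh(\lambda W_1^*(f))\le re^{\lambda^2v}$. By Theorem 1, the probability in question is at most $2r\exp(-\lambda x/C+\lambda^2v)$. Optimize in $\lambda$.

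(b) Theorem 3.2 of [12] gives, for $p\ge2$,

$$
\|W_2^{\rm dec}(f)\|_p\le C\big(p^{1/2}\gamma_1+p\gamma_2+p^{3/2}\gamma_3+p^2\gamma_4\big).
$$

By Theorem 1, the same bound holds for $W_2(f)=U-\mathbf EU$. Markov's inequality finishes the proof. □
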